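\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sg}[1]{\left\|#1\right\|_{\psi_2}}
\newcommand{\Is}{I^{\mathrm s}}
\newcommand{\Ir}{I^{\mathrm r}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Thresholds for the Separation of Symmetric and\\ Asymmetric Adaptive Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

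\begin{abstract}
MacLaurin's kinetic limit for jump-Markov processes on a dense adaptive network of $n$ nodes is the same for symmetric and for asymmetric edges. It is obtained for Lipschitz node rates and bounded times. We determine how far this agreement extends, for finite state spaces and node rates that are $\gamma$-H\"older and either strictly positive or identically zero. We construct a model with Lipschitz rates in which an empirical average tends to $+1$ in the symmetric network and to $-1$ in the asymmetric network, at all times $T_n\gg n$ and in equilibrium. For each $\gamma<1/2$ we construct a model in which the two networks have different deterministic kinetic limits on a bounded time interval, with deviation probabilities $\exp(-\Theta(n^{1-2\gamma}))$. Both thresholds are optimal. Whenever the edge rates are positive, the squared Hellinger distance between the two laws of all $n$ node trajectories up to time $T\geq 3$ is $O(\min\{1,Tn^{1-2\gamma}\})$, and this order is attained.
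\end{abstract}

We compare two versions of a stochastic adaptive network. In both, the nodes and the edges jump between finitely many states. An edge jumps at a rate set by its two endpoints, and a node at a rate set by the empirical measure of its edges and neighbours. In the symmetric version the edges from $j$ to $k$ and from $k$ to $j$ are a single variable, like a contact in an epidemic. In the asymmetric version they jump separately, like synapses. See \cite{GB} for applications. MacLaurin \cite{M} treats the two versions together. For Lipschitz node rates and a fixed time horizon he obtains one kinetic limit for both, with deviations that are exponentially unlikely in $n$. We ask how far the horizon can be lengthened, and the regularity lowered, before the two networks behave differently.

Earlier work on mean-field networks mostly points to agreement. Bayraktar and Wu \cite{BW} proved a law of large numbers and central limit theorems for the asymmetric model with linear node rates, and remarked that these extend to symmetric edges. Fournier and Zhou \cite{FZ} obtained the limit of diffusions coupled through noisy directed weights. The couplings in these papers control a typical particle over a fixed horizon, and do not compare the joint laws of all the particles. For graphs that do not adapt, even the fluctuations are universal under suitable assumptions \cite{BBW,CLP,SY}. The closest counterexample that we know of is due to Coppini, Lu\c{c}on and Poquet \cite{CLP}, who change the limiting fluctuations by correlating the initial condition with the graph. In spin glasses, where the couplings have size $n^{-1/2}$, symmetry does change the limit, through the Onsager reaction term \cite{CS,BG}. We know of no earlier example of this with couplings of size $n^{-1}$.

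For the class of node rates in Hypothesis \ref{hyp:f}, and positive edge rates, we show that the thresholds are times of order $n$ and the H\"older exponent $1/2$. Our examples extract a small Onsager-type drift from Feld's friendship paradox \cite{F}. For Lipschitz rates, this drift slowly turns the system along a helix of fixed points, towards one end or the other. For H\"older rates, it selects a solution of an ill-posed kinetic equation, in the spirit of Bafico and Baldi \cite{BB}. For the matching upper bound we regard the edges as a hidden signal and bound the information that the nodes carry about them. This combines the entropy balance of a nonlinear filter (compare \cite{MN}) with Shearer's inequality \cite{MT}. Girsanov's theorem and transport inequalities were applied to projected mean-field dynamics by Lacker \cite{L}.

\subsection{Notation}

We write $I_n=\{1,\ldots,n\}$ for the set of nodes. The node and edge states lie in finite sets $\Gamma$ and $\Gamma_E$, and $\mathcal Y=\mathcal P(\Gamma_E\times\Gamma)$. As in \cite{M}, the space $\mathcal D([0,T],\Gamma)$ of c\`adl\`ag paths carries the distance $d_T(x,y)=\int_0^T\mathbf 1\{x_t\neq y_t\}dt$, and $d_W$ is the associated Wasserstein distance. Relative entropy is written $\RE(P\|Q)$, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\leq 2$ is the squared Hellinger distance. Recall that $d_{TV}^2\leq d_H^2\leq\RE$. Positive constants $c,C$ may change from line to line. They may depend on the model, but not on $n$ or on time.

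Let $\sg{X}=\inf\{s>0:\E e^{X^2/s^2}\leq2\}$. We use the following standard properties of this norm \cite[Chapter 2]{V}. First, $\PP(|X|\geq x)\leq2\exp(-x^2/\sg{X}^2)$. Second, centring increases the norm by at most a constant factor. Third, a sum of independent centred variables with norms at most $s_i$ has norm at most $C(\sum s_i^2)^{1/2}$. The same proof applies to martingale differences with conditional norms at most $s_i$.

\section{Model Outline}

Node $j$ has state $\sigma^j_t\in\Gamma$, and the edge $(j,k)\in I_n^2$ has state $J^{jk}_t\in\Gamma_E$. The edge jumps from $b$ to $a$ at rate $l_{b\mapsto a}(\sigma^j_t,\sigma^k_t)$. The node jumps from $\alpha$ to $\beta$ at rate $f_{\alpha\mapsto\beta}(G^j_t)$, where $G^j_t\in\mathcal Y$ is the local empirical measure
\[
G^j_t(a,\alpha)=n^{-1}\sum_{k\in I_n}\mathbf 1\{J^{jk}_t=a,\ \sigma^k_t=\alpha\}.
\]
A \emph{model} consists of $\Gamma,\Gamma_E,l,f$, none of which depends on $n$, together with deterministic initial conditions for each $n$. The spatial positions of \cite{M} enter only through the initial conditions, so we omit them.

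\begin{hypothesis}\label{hyp:J}
The rates $l_{b\mapsto a}$ are symmetric in their two arguments, and $J_0^{jk}=J_0^{kj}$. Either (\textbf A) $J^{jk}$ and $J^{kj}$ are one variable, or (\textbf B) for $j\neq k$ they are separate variables with independent clocks.
\end{hypothesis}

\begin{hypothesis}\label{hyp:f}
For a given $\gamma\in(0,1]$, each $f_{\alpha\mapsto\beta}$ is $\gamma$-H\"older on $\mathcal Y$, and is either strictly positive or identically zero.
\end{hypothesis}

Both hypotheses are assumed throughout. We always compare cases (\textbf A) and (\textbf B) of one model, so the rates and the initial conditions are identical. For $X\in\{A,B\}$, let $\PP^X$ be the law of the system in case $X$, and let $P^X_{n,T}$ be the joint law of the $n$ node trajectories on $[0,T]$. Write $\hat\mu^n_T=n^{-1}\sum_j\delta_{\sigma^j_{[0,T]}}$.

\subsection{Main Results}

In all of our examples $n$ runs through the multiples of $4$, there are three edge states, every edge starts in the same state, and all edge rates equal $1/3$. The proportions of the initial node states do not depend on $n$. In particular the first example has Lipschitz rates and the simplest edge dynamics covered by \cite{M}.

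\begin{theorem}\label{thm:eq}
There exist a model with $\gamma=1$ and $|\Gamma|=10$, and a function $\varphi:\Gamma\to\mathbb R$, such that whenever $T_n/n\to\infty$,
\[
n^{-1}\sum_{j\in I_n}\varphi(\sigma^j_{T_n})\longrightarrow
\begin{cases}+1&\text{in case }(\mathbf A),\\-1&\text{in case }(\mathbf B),\end{cases}
\]
in probability. For each $n$ both networks converge in law to an equilibrium as $t\to\infty$, and the same limits hold under these equilibria.
\end{theorem}

For rougher rates the separation takes place in bounded time.

\begin{theorem}\label{thm:kin}
Let $0<\gamma<1/2$ and $T=4$. There exist a model with $|\Gamma|=4$, and distinct laws $\mu_A,\mu_B$ on $\mathcal D([0,T],\Gamma)$, such that for $X\in\{A,B\}$, every sufficiently small $\epsilon>0$ and all $n\geq n_0(\epsilon)$,
\begin{equation}\label{eq:speed}
\exp\big(-Cn^{1-2\gamma}\big)\leq\PP^X\big(d_W(\hat\mu^n_T,\mu_X)\geq\epsilon\big)\leq\exp\big(-cn^{1-2\gamma}\big).
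\end{equation}
For $\gamma=1/2$ and any $\delta>0$, there exist a model and distinct laws $\mu_A,\mu_B$ for which the limit superior of this probability is at most $\delta$, for both $X$ and every $\epsilon>0$.
\end{theorem}

The last theorem shows that the time scale $n$ in Theorem \ref{thm:eq} cannot be lowered, and that the exponent $1/2$ and the speed $n^{1-2\gamma}$ in Theorem \ref{thm:kin} cannot be raised. In parts (i) and (ii) the edge rates may depend on both endpoints, and the initial conditions need not converge.

\begin{theorem}\label{thm:upper}
Let $0<\gamma\leq1$.
\begin{enumerate}
\item[(i)] For every model with strictly positive edge rates, all $n$ and all $T\geq1$,
\[
d_H^2(P^A_{n,T},P^B_{n,T})\leq CTn^{1-2\gamma}.
\]
\item[(ii)] For every model, all $n$ and all $T\geq1$,
\[
\RE(P^A_{n,T}\|P^B_{n,T})+\RE(P^B_{n,T}\|P^A_{n,T})\leq CT^3n^{1-2\gamma}.
\]
\item[(iii)] There is a model with strictly positive edge rates such that, for all large $n$ and all $T\geq3$,
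\[
d_H^2(P^A_{n,T},P^B_{n,T})\geq c\min\{1,Tn^{1-2\gamma}\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), no test based on all the node trajectories up to a time $o(n)$ can asymptotically tell apart the two networks of Theorem \ref{thm:eq}. By (ii), when $\gamma>1/2$ every distributional limit theorem for the nodes on a bounded time interval passes from one case to the other. This holds even if the kinetic equation has many solutions. The examples are degenerate by design: the kinetic equation has a continuum of fixed points in Theorem \ref{thm:eq}, and is ill-posed in Theorem \ref{thm:kin}. We do not claim that separation is generic.
\end{remark}

\section{The Separation of the Networks}

All of the examples use the same source of drift, which we describe first.

\subsection{A Drift of Order $n^{-\gamma}$}

Take $\Gamma_E=\{-1,0,1\}$, $l\equiv1/3$ and $J_0\equiv0$. Thus each edge variable is resampled uniformly at rate one. Divide the nodes into a set $\Is$ of $N=n/2$ \emph{sensors} and a set $\Ir$ of $N$ \emph{readers}. The type of a node is part of its state and never changes. A sensor $k$ carries a spin $s^k\in\{\pm1\}$, with $s^k_0=1$. A reader carries one or three spins, depending on the example.

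We say that a spin $x$ has \emph{target} $u$ if it is resampled at rate one from the law on $\{\pm1\}$ with mean $u$. Equivalently, it flips at rate $(1-xu)/2$. If $m$ is the average of $N$ spins with targets $u^j$, then
\begin{equation}\label{eq:m}
dm_t=\Big(N^{-1}\sum_ju^j_t-m_t\Big)dt+dM_t,
\end{equation}
where the martingale $M$ has jumps of size $2/N$ and $d\langle M\rangle_t\leq4N^{-1}dt$. For $k\in\Is$ and $j\in\Ir$, define the fields
\[
\xi^k=N^{-1}\sum_{i\in\Ir}J^{ki},\qquad
\xi^j=N^{-1}\sum_{i\in\Is}J^{ji},\qquad
\zeta^j=N^{-1}\sum_{i\in\Is}J^{ji}s^i.
\]
The fields of a node, and the averages of the spins, are linear functions of its local empirical measure. We truncate these functions on $\mathcal Y$ to $[-1,1]$, which has no effect on the dynamics. Every target will be a $\gamma$-H\"older function of them with absolute value at most $3/4$, so Hypothesis \ref{hyp:f} will hold.

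For constants $K\geq1$ and $\vartheta\in(0,1]$, define
\[
g(x)=\sgn(x)\min\{K|x|^\gamma,1/8\},\qquad
y^j=g(\zeta^j)-\vartheta g(\xi^j)^2,\qquad
Y=N^{-1}\sum_{j\in\Ir}y^j.
\]
Note that $|y^j|\leq1/4$. Sensor $k$ has target $g(\xi^k)$, so its spin is biased by its signed degree. When the edges are symmetric, the edge through which a reader sees a sensor contributes to that degree, and this biases $\zeta^j$. The edges and the sensors do not depend on the spins of the readers, and we call them the \emph{environment}. Put $\omega=1$ in case (\textbf A) and $\omega=-1$ in case (\textbf B).

\begin{lemma}\label{lem:Y}
There is a choice of $\vartheta$, and in each case a constant $c_0>0$, all independent of $K$, such that the following hold for $n\geq n_0(K)$, with $\Delta_n=c_0K^2n^{-\gamma}$.
\begin{enumerate}
\item[(i)] $\omega\E Y_t\geq\Delta_n$ for $t\geq1$, and $\omega\E Y_t\geq-\Delta_n$ for $t<1$.
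\item[(ii)] $\sg{Y_t-\E Y_t}\leq Cn^{-(1+\gamma)/2}(t\wedge1)^{-(1-\gamma)/2}$ for $t>0$.
\item[(iii)] $\Var\big(\int_u^TY_tdt\big)\leq C(1+T-u)n^{-1-\gamma}\log n$ for $0\leq u\leq T$.
\item[(iv)] At any time, every field has $\psi_2$-norm at most $Cn^{-1/2}$. If $\gamma=1$ then $|\E Y_t|\leq C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t>0$. Each edge has a symmetric law, and is nonzero with probability $q=\frac23(1-e^{-t})$. The vectors $V^k=(J^{jk}_ts^k_t)_{j\in\Ir}$, for $k\in\Is$, are independent and identically distributed, with exchangeable coordinates. Also $\zeta^j_t=N^{-1}\sum_kV^k_j$. Let $\nu$ be the product law of $(J^{jk}_t)_{j\in\Ir}$. Since $V^k$ equals this vector up to a sign, the law of $V^k$ is at most $2\nu$. Put $v=\E V^k_j$.

\emph{(i).} The constants in this step do not depend on $K$. For any node, the Berry--Esseen theorem gives the second of the estimates
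\begin{equation}\label{eq:xi}
\E\xi_u^2\leq N^{-1}\quad(u\geq0),\qquad
\PP\big(N^{-1/2}\leq|\xi_u|\leq2N^{-1/2}\big)\geq c\quad(u\geq1/2).
\end{equation}
Hence, for $u\geq1/2$ and $n\geq n_0(K)$,
\begin{equation}\label{eq:moments}
c\leq\frac{\E[g(\xi_u)\xi_u]}{KN^{-(1+\gamma)/2}}\leq1,\qquad
c\leq\frac{\E[g(\xi_u)^2]}{K^2N^{-\gamma}}\leq1.
\end{equation}
For $u<1/2$ both ratios lie in $[0,1]$. In case (\textbf B), $s^k$ is independent of $(J^{jk})_{j\in\Ir}$. So $V^k$ has law $\nu$, $v=0$ and $\E g(\zeta^j_t)=0$. Then (i) follows from \eqref{eq:moments}, for any $\vartheta>0$.

Now consider case (\textbf A). We have
\[
\E[s^k_t\,|\,J]=e^{-t}+\int_0^te^{-(t-u)}g(\xi^k_u)du,\qquad
\E[\xi^k_t\,|\,J_{[0,u]}]=e^{-(t-u)}\xi^k_u.
\]
Using $J^{jk}=J^{kj}$ and exchangeability,
\[
v=\E[s^k_t\xi^k_t]=\int_0^te^{-2(t-u)}\E[g(\xi^k_u)\xi^k_u]du.
\]
Thus $0\leq v\leq KN^{-(1+\gamma)/2}$, and $v\geq cKN^{-(1+\gamma)/2}$ if $t\geq1$. The variable $V^k_j$ equals $\pm1$ with probability $q(1\pm\eta)/2$, where $\eta=v/q\in[0,1)$. Let $\Sigma=\sum_kV^k_j$, let $L$ be the number of nonzero terms in this sum, and let $\E_0$ denote expectation when $\eta$ is replaced by $0$. The likelihood ratio is $(1-\eta^2)^{L/2}e^{\Sigma\artanh\eta}$. Since $g$ is odd and has the sign of its argument,
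\[
\E g(\zeta^j_t)=\E_0\big[(1-\eta^2)^{L/2}g(\Sigma/N)\sinh(\Sigma\artanh\eta)\big]
\geq(1-\eta^2)^{N/2}\,\eta N\,\E[g(\xi_t)\xi_t]\geq0.
\]
For $t\geq1$ we have $N\eta^2\leq CK^2N^{-\gamma}\to0$, so $\E g(\zeta^j_t)\geq c_1K^2N^{-\gamma}$ for some $c_1\in(0,1]$. Take $\vartheta=c_1/2$. Then (i) holds with $\Delta_n=\vartheta K^2N^{-\gamma}$.

\emph{(iv).} Each field is an average of $N$ independent bounded variables, with mean $0$ or $v$. This gives the first claim. If $\gamma=1$ then $g(\zeta^j_t)=K\zeta^j_t$ outside an event of probability $Ce^{-cn}$, and the second claim follows from the bound on $v$ and \eqref{eq:moments}.

\emph{(ii).} The variables $g(\xi^j_t)^2$, for $j\in\Ir$, are independent. They have norm at most $Cn^{-\gamma/2}$, because $|x|^\gamma\leq n^{-\gamma/2}(1+\sqrt n|x|)$. Their centred average therefore obeys the required bound.

To treat $N^{-1}\sum_jg(\zeta^j_t)$, reveal the vectors $V^k$ one at a time. When $V^k$ is revealed and $r$ vectors remain hidden, the conditional expectation is
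\[
F(V^k)=N^{-1}\sum_{j\in\Ir}g_r(w_j+V^k_j),\qquad g_r(w)=\E g\big((w+\Sigma_r)/N\big).
\]
Here the integers $w_j$ are already known, and $\Sigma_r$ is a sum of $r$ independent copies of $V^k_j$. The largest atom of $V^k_j$ has mass at most $1-q/2$. The Kolmogorov--Rogozin inequality \cite{R} therefore gives $\max_w\PP(\Sigma_r=w)\leq C(1+rq)^{-1/2}$. For integers $w$ we have $|g((w+1)/N)-g(w/N)|\leq CN^{-\gamma}(1+|w|)^{\gamma-1}$. Splitting according to whether $|w+\Sigma_r|\leq(1+rq)^{1/2}$, we obtain
\[
|g_r(w+1)-g_r(w)|\leq CN^{-\gamma}(1+rq)^{(\gamma-1)/2}=:\ell_r.
\]
Under $\nu$ the coordinates are independent, so $\sg{F-\nu(F)}\leq C\ell_rN^{-1/2}$. The true law of $V^k$ is at most $2\nu$, so the same bound holds under it with a larger constant, and also after centring. This bounds the conditional norms of the martingale differences. Finally,
\[
\sum_{r<N}N^{-1}\ell_r^2\leq CN^{-1-2\gamma}q^{\gamma-1}\sum_{r<N}(1+r)^{\gamma-1}\leq CN^{-1-\gamma}q^{\gamma-1}.
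\]

\emph{(iii).} Let $s<t$. Suppose that every edge variable is resampled in the first half of $(s,t]$, and every sensor in the second half. Then $Y_t$ is determined by the resampling marks after time $s$. This event fails with probability at most $2n^2e^{-(t-s)/2}$, so $|\Cov(Y_s,Y_t)|\leq Cn^2e^{-(t-s)/2}$. We use this bound when $t-s\geq20\log n$. Otherwise we use $|\Cov(Y_s,Y_t)|\leq\Var Y_s+\Var Y_t$ and (ii), noting that $t^{\gamma-1}$ is integrable at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(iii)]
Take $K=1$. Give reader $j$ one spin, with initial value $1$ and target $y^j$, and let $m$ be the average of these spins. By \eqref{eq:m},
\[
\mathcal T:=m_T-m_0+\int_0^Tm_tdt=\int_0^TY_tdt+M_T.
\]
This is a function of the node trajectories. By Lemma \ref{lem:Y}, for $T\geq3$ its variance is at most $CT/n$ in both cases, and its two means differ by some $D\geq cTn^{-\gamma}$. Let $\bar{\mathcal T}$ be the midpoint of the two means. By the Cauchy--Schwarz inequality,
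\[
D^2\leq d_H^2\int(\mathcal T-\bar{\mathcal T})^2\Big(\sqrt{dP^A_{n,T}}+\sqrt{dP^B_{n,T}}\Big)^2\leq d_H^2\,\big(CT/n+D^2\big).
\]
This gives the claim.
\end{proof}

\subsection{Opposite Equilibria}

Let $\gamma=1$ and $R=1/4$. Each reader now carries three spins. Write $m=(m_1,m_2,m_3)$ for their averages, and put $z=m_1+\ii m_2$ and $r=m_3$. Initially $z=1+\ii$ and $r=0$. Let $[r]$ be the point of $[-R,R]$ nearest to $r$, and let $\Pi(z)=z\min\{2,R/|z|\}$. For $|r|<R$ define
\[
w(r)=\log\frac{R+r}{R-r},\qquad H(z,r)=(R^2-r^2)^3\,\mathrm{Im}\big(ze^{-\ii w(r)}\big),
\]
and set $H=0$ for $|r|\geq R$. The targets of the first two spins of reader $j$ are the real and imaginary parts of $\Pi(z)+\ii y^jz$. The target of the third is $[r]+H(z,r)-|g(\xi^j)|r$. These functions are Lipschitz and bounded by $1/2$. With $Z=N^{-1}\sum_{j\in\Ir}|g(\xi^j)|$, the drift of $(z,r)$ is
\begin{equation}\label{eq:B}
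b_t(z,r)=\big(\Pi(z)-z+\ii Y_tz,\ \ [r]-r+H(z,r)-Z_tr\big).
\end{equation}

The system works like a screw. The variable $z$ is attracted to the circle $|z|=R$, and turns at angular speed $Y$. The force $H$ holds $r$ on the helix $w(r)=\arg z\pmod{2\pi}$, whose turns accumulate at $r=\pm R$. The term $Z_tr$ moves $r$ off the two ends, where the thread is too fine to hold it.

Conditionally on the environment, the readers form a time-inhomogeneous Markov chain. Let $\A_t$ be its generator. Each coordinate of $m$ makes jumps of size $2/N$ at a total rate between $N/8$ and $N$. So, for a function $F$ that is $C^3$ near $m$,
\begin{equation}\label{eq:taylor}
\A_tF=b_t\cdot\nabla F+n^{-1}\sum_{i=1}^3D_i\,\partial_i^2F+O\Big(n^{-2}\max_i\sup|\partial_i^3F|\Big).
\end{equation}
Here $D_i\in[1/2,4]$ depends on the configuration, and the supremum is over points within $2/N$ of $m$. The substitution $(z,r,Y)\mapsto(\bar z,-r,-Y)$ preserves the form of \eqref{eq:B} and \eqref{eq:taylor}, and the values of $|z_0|$ and $r_0$. We make this substitution in case (\textbf B). It then suffices to treat $\omega=1$ and to show that $r$ tends to $R$.

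Call a time $t\geq1$ \emph{good} if
\[
|z_t|\geq R/2,\qquad|Y_t|\leq n^{-3/4},\qquad\tfrac12\E Z_t\leq Z_t\leq2\E Z_t.
\]
By \eqref{eq:xi}, at good times $cn^{-1/2}\leq Z_t\leq Cn^{-1/2}$.

\begin{lemma}\label{lem:good}
For every $p>0$, $\sup_{t\geq1}\PP(t\text{ is not good})=O(n^{-p})$.
\end{lemma}

\begin{lemma}\label{lem:U}
There is a constant $C_1$, independent of $K$, such that for all large $n$ there is a function $U=U_n(z,r)$ with the following properties.
\begin{enumerate}
\item[(i)] $0\leq U\leq3n^3$, and $U\leq C$ when $r\geq-R/2$. For each $\epsilon>0$, $U$ is bounded away from zero on $\{r\leq R-\epsilon\}$, uniformly in $n$.
\item[(ii)] At good times, $\A_tU\leq-\kappa_tU+Cn^{-2}$, where $\kappa_t=15Y_t-C_1/n$.
\end{enumerate}
\end{lemma}

We first deduce the theorem from these two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:eq}]
By Lemma \ref{lem:Y}(i) we can fix $K$ so large that, in both cases, $\E\kappa_t\geq2/n$ for all $t\geq1$. Write $T=T_n$ and $t_0=\max\{1,T-n^{5/4}\}$. Divide $[t_0,T]$ into $\lceil n^{1/2}\rceil$ equal intervals. By Lemma \ref{lem:Y}(iii) and Chebyshev's inequality, the probability that $|\int_u^T(Y_t-\E Y_t)dt|>1/30$ at some endpoint $u$ is $O(n^{-1/4}\log n)$. By Lemma \ref{lem:Y}(ii), the integral of $|Y_t-\E Y_t|$ over each interval has $\psi_2$-norm $O(n^{-1/4})$. Hence the event
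\[
\mathcal U=\Big\{\int_u^T\kappa_tdt\geq\frac{2(T-u)}n-1\ \text{ for all }u\in[t_0,T]\Big\}
\]
has probability tending to one. It depends only on the environment.

Let $\mathcal V=\{r_1\geq-R/2\}$ if $t_0=1$, and let $\mathcal V$ be the sure event otherwise. When $r\leq0$ its drift is at least $-\sqrt2R^6$. Since $r_0=0$ and the martingale part of $r$ tends to zero uniformly on $[0,1]$ in probability, $\PP(\mathcal V)\to1$.

At all times we have the crude bound $\A_tU+\kappa_tU\leq Cn^4$. Apply Dynkin's formula to $\exp(\int_{t_0}^t\kappa_udu)\,U(m_t)$, conditionally on the environment. Using Lemma \ref{lem:U}(ii), we find that
\[
\E\big[U(m_T)\mathbf 1_{\mathcal U\cap\mathcal V}\big]\leq e^{1-2(T-t_0)/n}\,\E\big[U(m_{t_0})\mathbf 1_{\mathcal V}\big]
+C\int_{t_0}^T\big(n^{-2}+n^4\,\PP(t\text{ is not good})\big)dt.
\]
The integral tends to zero by Lemma \ref{lem:good}. The first term is at most $Cn^3\exp(-2n^{1/4})$ if $t_0>1$, and at most $C\exp(-2T/n)$ if $t_0=1$. So $U(m_T)\to0$ in probability, and $\PP(r_T\leq R-\epsilon)\to0$ for every $\epsilon>0$.

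In the other direction, $F=(r-R)_+^2$ has a Lipschitz derivative, and \eqref{eq:B} gives $\A_tF\leq-2F+C/n$. So $\E F(r_t)\leq C/n$ for all $t$. Undoing the substitution, we conclude that $r_{T_n}\to\omega R$ in probability. Let $\varphi$ be $8$ times the third spin on readers, and $0$ on sensors. Its empirical average is $4r$, which proves the first claim.

With the types of the nodes fixed, each network is an irreducible finite Markov chain. Choose $T_n\geq n^2$ so large that both laws at time $T_n$ are within $1/n$ of equilibrium in total variation. The second claim then follows from the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
The condition on $Y_t$ is covered by Lemma \ref{lem:Y}(ii) and (iv). The variable $Z_t$ is an average of independent terms of norm $O(n^{-1/2})$, so $\sg{Z_t-\E Z_t}\leq C/n$. It remains to treat $z_t$.

Let $u(z)=((3R/4)^2-|z|^2)_+$ and $F=u^k$, for an integer $k\geq4$. Where $u>0$ we have $z\cdot(\Pi(z)-z)\geq|z|^2/3$. Also $F$ is invariant under rotations, and $\partial_i^2F=-2ku^{k-1}+4k(k-1)u^{k-2}m_i^2$ for $i=1,2$. By \eqref{eq:taylor}, with constants depending on $k$,
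\[
\A_tF\leq-cu^{k-1}\big(|z|^2+n^{-1}\big)+Cn^{-1}u^{k-2}|z|^2+Cn^{-2}(u+n^{-1})^{k-3}.
\]
If $u\geq n^{-1/3}$ and $n$ is large, half of the first term absorbs the other two. If $u<n^{-1/3}$, those two terms are $O(n^{1-k/3})$. So $\A_tF\leq-cF/n+Cn^{1-k/3}$ everywhere. As $F(z_0)=0$, we get $\sup_t\E F(z_t)\leq Cn^{2-k/3}$. Markov's inequality finishes the proof, since $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
Define
\[
h(\phi)=(\sin\phi-\tfrac12)_+^4,\qquad\Psi(\phi)=\int_0^\infty e^{-15u}h(\phi-u)du.
\]
Then $\Psi$ is positive, $2\pi$-periodic and $C^4$, and $\Psi'+15\Psi=h$. Put $\theta=\arg z$, with $\arg0=0$, and
\[
W(z,r)=e^{-15w(r)}\,\Psi(\theta-w(r))\qquad(|r|<R).
\]
Set $W=0$ for $r\geq R$ and $W=\infty$ for $r\leq-R$. Finally, let
\[
U=\min\{W,W_0\},\qquad W_0=n^3(2-r).
\]
For $|r|<R$ write $\rho=R-|r|$. Up to absolute constant factors, $W$ equals $e^{-15w}$, which is of order $\rho^{-15}$ for $r\leq0$ and of order $\rho^{15}$ for $r\geq0$. This gives (i).

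For (ii), fix a good time. Since $\A_t$ is a jump generator, $\A_tU\leq\A_tW$ where $U=W$, and $\A_tU\leq\A_tW_0$ where $U=W_0$. There are three regions.

\emph{The region $W_0<W$.} Here $r\leq-R+Cn^{-1/5}$. The drift of $r$ is at least $cn^{-1/2}-Cn^{-3/5}$. So $\A_tW_0\leq-cn^{-1/2}W_0\leq-\kappa_tW_0$ for large $n$.

\emph{The region $r>R-n^{-1/7}$.} Within distance $2/N$ of the current point, $W$ and $\nabla W$ are $O(n^{-2})$. So $\A_tW+\kappa_tW\leq Cn^{-2}$.

\emph{The remaining region.} Here $U=W$, $|r|<R$ and $\rho\geq cn^{-1/5}$. If $r>0$ then also $\rho\geq n^{-1/7}$. In the coordinates $(\theta,w)$, with $h$ evaluated at $\theta-w$,
\[
\partial_wW=-e^{-15w}h,\qquad\partial_\theta W=e^{-15w}h-15W.
\]
The radial drift of $z$ does not change $\theta$. Therefore
\[
b_t\cdot\nabla W=-15Y_tW-e^{-15w}h\,\big\{w'(r)(H-Z_tr)-Y_t\big\}.
\]
Where $h>0$ we have $\sin(\theta-w)>1/2$, and so $H\geq c\rho^3$. If $r\leq0$ then $-Z_tr\geq0$, and if $r>0$ then $Z_t=o(\rho^3)$. Also $w'\geq c/\rho$ and $|Y_t|=o(\rho^2)$. Hence
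\begin{equation}\label{eq:first}
b_t\cdot\nabla W\leq-15Y_tW-c\rho^2e^{-15w}h.
\end{equation}
We turn to the other terms in \eqref{eq:taylor}. Since $|z|\geq R/2$, the second derivatives of $W$ in $m_1$ and $m_2$ are at most an absolute constant times $W$. The $i$th derivative of $w$ is $O(\rho^{-i})$, so the remainder is $O(n^{-2}\rho^{-3}W)=o(W/n)$. Since $h\leq1$ and $|h'|\leq4h^{3/4}$, we have $|\partial_r^2W|\leq C\rho^{-2}e^{-15w}h^{3/4}$. This term is controlled by the last term in \eqref{eq:first}, because Young's inequality gives
\[
Cn^{-1}\rho^{-2}h^{3/4}-c\rho^2h\leq C'n^{-4}\rho^{-14}=O(n^{-6/5}).
\]
Altogether $\A_tW\leq(-15Y_t+C_1/n)W$ for $n\geq n_0(K)$, where $C_1$ is an absolute constant.
\end{proof}

\subsection{Different Kinetic Limits}

\begin{proof}[Proof of Theorem \ref{thm:kin}]
Let $\gamma\leq1/2$ and $T=4$. Each reader carries one spin, and the average $m$ of these spins starts at $0$. The average sensor spin $\bar s$ will stay close to $e^{-t}$, and we use it as a clock. Reader $j$ has target
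\[
y^j+\chi(\bar s)\Phi(m),\qquad\text{where}\quad
\chi(x)=\min\{1,(e^{-3}-x)_+\},\quad\Phi(x)=\tfrac12\sgn(x)|x|^\gamma.
\]
By \eqref{eq:m}, $\omega e^tm_t=S_t+Q_t$, where
\[
S_t=\omega\int_0^te^u(Y_udu+dM_u),\qquad Q_t=\int_0^te^u\chi(\bar s_u)\Phi(\omega m_u)du.
\]
Lemma \ref{lem:Y}(i) gives $\E S_t\geq(e-1)^2\Delta_n\geq2\Delta_n$ for $t\geq2$.

\emph{A likely event.} Let $M'$ be the martingale in \eqref{eq:m} for $\bar s$, and put
\[
\Theta=N^{-1}\int_0^T\Big(\sum_{i\in I_n}|\xi^i_t|+\sum_{j\in\Ir}|\zeta^j_t|\Big)dt.
\]
Let $\mathcal U$ be the event on which
\begin{align*}
\int_0^Te^u|Y_u-\E Y_u|du&\leq\Delta_n/2,&\sup_{t\leq T}\Big|\int_0^te^udM_u\Big|&\leq\Delta_n/2,\\
\Theta&\leq n^{-\gamma/2},&\sup_{t\leq T}\Big|\int_0^te^udM'_u\Big|&\leq n^{-\gamma/2}.
\end{align*}
By Lemma \ref{lem:Y}(ii) and (iv), the two quantities in the left column have $\psi_2$-norms $O(n^{-(1+\gamma)/2})$ and $O(n^{-1/2})$. For the right column we use the following inequality \cite[Lemma 2.1]{G}. If a martingale starts at $0$, has jumps bounded by $a$, and has predictable variation at most $v$, then its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2v+2ax))$. We obtain
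\begin{equation}\label{eq:bad}
\PP(\mathcal U^c)\leq2\exp\big(-c_2K^4n^{1-2\gamma}\big)+C\exp\big(-cn^{1-\gamma}\big),
\end{equation}
with $c_2>0$ independent of $K$.

\emph{The selected solution.} We work on $\mathcal U$, and all the limits in this step are uniform on $\mathcal U$. By Jensen's inequality,
\begin{equation}\label{eq:small}
N^{-1}\int_0^T\Big(\sum_{k\in\Is}|g(\xi^k_t)|+\sum_{j\in\Ir}|y^j_t|\Big)dt\leq C\Theta^\gamma\to0.
\end{equation}
Hence $\sup_{t\leq T}|\bar s_t-e^{-t}|\to0$, and $\sup_{t\leq T}|S_t|\leq\epsilon_n$ for a deterministic $\epsilon_n\to0$. For large $n$ it follows that $Q=0$ on $[0,2]$. Also $S_t\geq\Delta_n$ on $[2,T]$. So $\omega m_t>0$ on $[2,T]$, because at the first time that this failed we would have $Q_t\geq0$ and $S_t>0$. On this interval, therefore,
\[
k_n(t)(Q_t+\Delta_n)^\gamma\leq\dot Q_t\leq k_n(t)(Q_t+\epsilon_n)^\gamma,\qquad k_n(t)=\tfrac12e^{(1-\gamma)t}\chi(\bar s_t).
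\]
Integrating both inequalities gives
\[
(Q_t+\epsilon_n)^{1-\gamma}-\epsilon_n^{1-\gamma}\leq(1-\gamma)\int_0^tk_n(u)du\leq(Q_t+\Delta_n)^{1-\gamma}.
\]
Consequently $\omega m_t\to m^*_t$ uniformly on $[0,T]$, where
\[
m^*_t=e^{-t}\Big(\frac{1-\gamma}2\int_0^te^{(1-\gamma)u}\chi(e^{-u})du\Big)^{1/(1-\gamma)}.
\]
This function solves $\dot m^*=-m^*+\chi(e^{-t})\Phi(m^*)$, and it is positive for $t>3$.

\emph{The empirical measure.} Consider independent nodes with the same initial states, in which the sensors have target $0$ and the readers have target $\omega\chi(e^{-t})\Phi(m^*_t)$. Let $\tilde\mu^n_T$ be their empirical measure, and let $\mu_X=\E\tilde\mu^n_T$, which does not depend on $n$. Under $\mu_X$ the mean spin of a reader is $\omega m^*_t$, so $d_W(\mu_A,\mu_B)>0$. Sanov's theorem, applied to each of the three initial states, gives $\PP(d_W(\tilde\mu^n_T,\mu_X)\geq\epsilon/2)\leq e^{-c_\epsilon n}$ for large $n$.

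Drive the original and the independent spins by the same clocks and the same uniform variables. Let $L$ count the resamplings up to time $T$ at which the two outcomes differ. Its intensity is half the sum of the absolute differences of the targets. By \eqref{eq:small} and the convergence of $\bar s$ and $m$, its compensator $\hat L$ is $o(n)$ on $\mathcal U$. Moreover $d_W(\hat\mu^n_T,\tilde\mu^n_T)\leq TL/n$ and $\E\exp(L-(e-1)\hat L)\leq1$. It follows that
\[
\PP^X\big(d_W(\hat\mu^n_T,\mu_X)\geq\epsilon\big)\leq\PP(\mathcal U^c)+e^{-c_\epsilon n}+e^{-\epsilon n/(2T)+o(n)}.
\]
For $\gamma<1/2$ we take $K=1$, and \eqref{eq:bad} gives the upper bound in \eqref{eq:speed}. For $\gamma=1/2$ we take $K$ so large that $2\exp(-c_2K^4)\leq\delta$.

For the lower bound in \eqref{eq:speed}, let $\epsilon<d_W(\mu_A,\mu_B)/2$ and $\mathcal V=\{d_W(\hat\mu^n_T,\mu_B)\geq\epsilon\}$. Then $\PP^A(\mathcal V)\to1$, and the data processing inequality gives
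\[
\RE(P^A_{n,T}\|P^B_{n,T})\geq-\PP^A(\mathcal V)\log\PP^B(\mathcal V)-\log2.
\]
Theorem \ref{thm:upper}(ii), which is proved below, yields $\PP^B(\mathcal V)\geq\exp(-Cn^{1-2\gamma})$. The same holds with $A$ and $B$ exchanged. This last argument applies to every model in which the two networks have different deterministic limits.
\end{proof}

\section{Comparison of Systems}

It remains to prove parts (i) and (ii) of Theorem \ref{thm:upper}, so we return to a general model. We need two facts about relative entropy. First, suppose that $p(F)=0$ and that $\sg{F}\leq s$ under $p$. The Donsker--Varadhan inequality, applied to multiples of $F$ and to $F^2/s^2$, gives
\begin{equation}\label{eq:DV}
\pi(F)^2\leq Cs^2\,\RE(\pi\|p),\qquad\pi(F^2)\leq s^2\big(1+\RE(\pi\|p)\big).
\end{equation}
Second, suppose that $p$ is a product measure, and that $S$ is a random set of coordinates that contains each coordinate with probability at most $a$. Shearer's inequality (see \cite{MT}) states that the marginals on $S$ satisfy
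\begin{equation}\label{eq:shearer}
\E\,\RE(\pi_S\|p_S)\leq a\,\RE(\pi\|p).
\end{equation}
Indeed, by convexity each term in the chain rule for $\RE(\pi_S\|p_S)$ is at most the corresponding term for $\RE(\pi\|p)$.

\subsection{The Conditional Law of the Edges}

Fix one of the two cases, and let $J$ now denote the vector of distinct edge variables. We call $(J^{jk})_{k\in I_n}$ \emph{row $j$}, and write a superscript $j$ for marginals on this row. Each row consists of $n$ distinct variables, and each variable lies in at most two rows. So \eqref{eq:shearer}, applied to a uniformly chosen row, gives
\begin{equation}\label{eq:rows}
\sum_{j\in I_n}\RE(\pi^j\|p^j)\leq2\,\RE(\pi\|p)
\end{equation}
for any product measure $p$.

Fix a trajectory $\sigma$ of the nodes that uses only transitions with nonzero rates. Let $\mathbf p_t$ be the law on $[0,t]$ of edge variables that start from $J_0$ and jump independently at rates $l(\sigma^j_s,\sigma^k_s)$. Let $\mathcal L_s$ be their generator, and let $p_t$ be their law at time $t$. Both $\mathbf p_t$ and $p_t$ are product measures. By Hypothesis \ref{hyp:J}, \emph{their marginals on any one row are the same in cases} (\textbf A) \emph{and} (\textbf B).

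By Bayes' formula, the conditional law $\boldsymbol\pi_t$ of $J_{[0,t]}$ given $\sigma_{[0,t]}$ has a density with respect to $\mathbf p_t$ proportional to $\exp(\sum_j\Lambda^j_t)$, where
\[
\Lambda^j_t=\sum_{s\leq t:\ \sigma^j_s\neq\sigma^j_{s-}}\log f_{\sigma^j_{s-}\mapsto\sigma^j_s}(G^j_{s-})-\int_0^t\sum_{\beta\neq\sigma^j_s}f_{\sigma^j_s\mapsto\beta}(G^j_s)ds.
\]
Let $\pi_t$ be its marginal at time $t$. Index the currently permitted node transitions by $i=(j,\beta)$, and write $f^i=f_{\sigma^j_t\mapsto\beta}(G^j_t)$. This is a function of row $j$, bounded above and below by positive constants. Between the jumps of the nodes,
\begin{equation}\label{eq:filter}
\dot p_t=p_t\mathcal L_t,\qquad\dot\pi_t=\pi_t\mathcal L_t-\sum_i\big(f^i-\pi_t(f^i)\big)\pi_t.
\end{equation}
At transition $i$, the measure $p$ is unchanged and $\pi$ becomes $f^i\pi/\pi(f^i)$. In the filtration generated by the nodes, transition $i$ has intensity $\pi_t(f^i)$, with left limits understood \cite{Br}.

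Under $p_t$, the measure $G^j_t$ is an average of $n$ independent bounded vectors. If $f$ is $\gamma$-H\"older and $\bar G=p_t(G^j_t)$, then $|f(G^j_t)-f(\bar G)|\leq Cn^{-\gamma/2}(1+\sqrt n\,\|G^j_t-\bar G\|)$. Hence, under $p_t$,
\begin{equation}\label{eq:fsg}
\sg{f^i-p_t(f^i)}+\sg{\log f^i-p_t(\log f^i)}\leq Cn^{-\gamma/2}.
\end{equation}
Put $\mathcal E_t=\RE(\pi_t\|p_t)$. Combining \eqref{eq:DV}, \eqref{eq:rows} and \eqref{eq:fsg}, we obtain
\begin{equation}\label{eq:intens}
\sum_i\big(\pi_t(f^i)-p_t(f^i)\big)^2\leq Cn^{-\gamma}\mathcal E_t.
\end{equation}
The next lemma supplies a second factor of $n^{-\gamma}$.

\begin{lemma}\label{lem:info}
In each of the two cases the following hold.
\begin{enumerate}
\item[(i)] For every trajectory $\sigma$ as above, $\mathcal E_t\leq Cn^{-\gamma}\sum_j(N^j_t+t)^2$, where $N^j_t$ is the number of jumps of node $j$ up to time $t$.
\item[(ii)] If the edge rates are strictly positive, then $\sup_{t\geq0}\E\,\mathcal E_t\leq Cn^{1-\gamma}$ for all large $n$.
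\end{enumerate}
\end{lemma}

We show how the theorem follows, and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i) and (ii)]
Suppose that two laws $P,P'$ of the node trajectories have the same initial state, and have intensities $\lambda^i,\lambda'^i\in[c,C]$ for the permitted transitions and zero for the others. Girsanov's theorem for point processes \cite{Br} gives
\begin{equation}\label{eq:girsanov}
\RE(P\|P')=\E^P\!\int_0^T\sum_i\Big(\lambda^i_t\log\frac{\lambda^i_t}{\lambda'^i_t}-\lambda^i_t+\lambda'^i_t\Big)dt\leq C\,\E^P\!\int_0^T\sum_i(\lambda^i_t-\lambda'^i_t)^2dt.
\end{equation}
Let $\tilde P$ be the law with intensities $p_t(f^i)$. Each of these involves only one row, so $\tilde P$ is the same in both cases. By \eqref{eq:intens}, \eqref{eq:girsanov} and Lemma \ref{lem:info}(ii),
\[
d_H^2(P^X_{n,T},\tilde P)\leq\RE(P^X_{n,T}\|\tilde P)\leq CTn^{1-2\gamma}
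\]
for large $n$. The triangle inequality for $d_H$ gives (i). The finitely many remaining $n$ are covered by $d_H^2\leq2$.

For (ii), \eqref{eq:intens} and Lemma \ref{lem:info}(i) hold for both conditional laws along the same trajectory $\sigma$. Therefore
\[
\sum_i\big(\pi^A_t(f^i)-\pi^B_t(f^i)\big)^2\leq Cn^{-2\gamma}\sum_j(N^j_t+t)^2.
\]
The rates are bounded, so $\E(N^j_t+t)^2\leq C(1+t)^2$ in both cases. Now apply \eqref{eq:girsanov} in each direction.
\end{proof}

\subsection{The Information Carried by the Nodes}

\begin{proof}[Proof of Lemma \ref{lem:info}]
\emph{(i).} Put $\bar{\mathcal E}=\RE(\boldsymbol\pi_t\|\mathbf p_t)$. This is finite, and at least $\mathcal E_t$. The variable $\Lambda^j_t$ depends only on the path of row $j$. By \eqref{eq:fsg} and the triangle inequality, its centred $\psi_2$-norm under $\mathbf p_t$ is at most $Cn^{-\gamma/2}(N^j_t+t)$. We use in turn Jensen's inequality, \eqref{eq:DV}, and the Cauchy--Schwarz inequality with \eqref{eq:rows}:
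\begin{align*}
\bar{\mathcal E}&\leq\sum_j\big(\boldsymbol\pi_t(\Lambda^j_t)-\mathbf p_t(\Lambda^j_t)\big)
\leq Cn^{-\gamma/2}\sum_j(N^j_t+t)\,\RE(\boldsymbol\pi^j_t\|\mathbf p^j_t)^{1/2}\\
&\leq Cn^{-\gamma/2}\Big(\sum_j(N^j_t+t)^2\Big)^{1/2}\bar{\mathcal E}^{1/2}.
\end{align*}
This proves (i).

\emph{(ii).} Let $\kappa>0$ be the smallest edge rate. We first claim that, for any law $\pi$ and any product law $p$,
\begin{equation}\label{eq:forget}
\RE\big(\pi e^{h\mathcal L_t}\,\|\,pe^{h\mathcal L_t}\big)\leq e^{-\kappa h}\,\RE(\pi\|p)\qquad(h\geq0).
\end{equation}
The chain with generator $\mathcal L_t$ can be realised by resetting each variable to a fixed state at rate $\kappa$, and making the remaining transitions independently. Condition on the reset times, which do not depend on the initial state. Let $S$ be the set of variables that are not reset by time $h$. The configuration at time $h$ is then obtained by applying a Markov kernel to the initial values on $S$. By convexity and data processing, the left side of \eqref{eq:forget} is at most $\E\,\RE(\pi_S\|p_S)$. The claim follows from \eqref{eq:shearer}.

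We now compute the drift of $\mathcal E_t$. On an open interval between two node jumps, $\pi_t$ and $p_t$ have the same constant support. So $\mathcal E_t$ is continuously differentiable there, and extends continuously to the endpoints. Put $u=\log(\pi_t/p_t)$ on this support. By \eqref{eq:forget}, the terms of \eqref{eq:filter} that contain $\mathcal L_t$ contribute at most $-\kappa\mathcal E_t$ to the derivative. Thus
\[
\dot{\mathcal E}_t\leq-\kappa\mathcal E_t-\sum_i\Cov_{\pi_t}(f^i,u).
\]
The jump of $\mathcal E$ at transition $i$, multiplied by the intensity $\pi_t(f^i)$, equals
\[
\Cov_{\pi_t}(f^i,u)+\pi_t\Big(f^i\log\frac{f^i}{\pi_t(f^i)}\Big)\leq\Cov_{\pi_t}(f^i,u)+\frac{\Var_{\pi_t}(f^i)}{\pi_t(f^i)}.
\]
The covariances cancel. By \eqref{eq:fsg}, the second inequality in \eqref{eq:DV}, and \eqref{eq:rows},
\[
\sum_i\Var_{\pi_t}(f^i)\leq\sum_i\pi_t\big((f^i-p_t(f^i))^2\big)\leq Cn^{-\gamma}(n+\mathcal E_t).
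\]
The total drift of $\mathcal E_t$ is therefore at most $-\kappa\mathcal E_t/2+Cn^{1-\gamma}$ when $n$ is large. Part (i) shows that $\sup_{s\leq t}\mathcal E_s$ is integrable, so we may take expectations. Since $\mathcal E_0=0$,
\[
\E\,\mathcal E_t\leq Cn^{1-\gamma}\int_0^te^{-\kappa(t-s)/2}ds\leq Cn^{1-\gamma}.\qedhere
\]
\end{proof}

\end{document}
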